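# A SHORT PROOF OF THE LARGE AND MODERATE DEVIATION PRINCIPLES FOR EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

For an i.i.d. sample and a class $\mathfrak F$ of $[0,1]$-valued functions, countable or with separable empirical processes, Wu characterized the large and the moderate deviation principle in $\ell_\infty(\mathfrak F)$ by total boundedness and convergence in probability. His proof rests on an isoperimetric inequality of Talagrand. We prove both characterizations by one elementary argument, in which that inequality is replaced by a one-step estimate for a smoothed norm. The same argument gives the known sufficient conditions for countable unbounded classes, under tail assumptions on the envelope and, for moderate deviations, a regularity assumption on the scale.

*Key words and phrases.* Large deviations, moderate deviations, empirical processes, exchangeability, Talagrand's inequality.

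## 1. Introduction and main results

Let $X_1,X_2,\dots$ be independent observations from a probability measure $\mu$ on a measurable space $(E,\mathscr E)$, and put
$$L_n=\frac1n\sum_{k=1}^n\delta_{X_k},\qquad S_n=n(L_n-\mu),\qquad \nu_n=\frac{S_n}{b_n},\qquad v_n=\frac{b_n^2}{n}.$$
We treat two normalizations together. Each comes with a rate function $J$ on the space $M_b(E)$ of finite signed measures.

- **Case LD.** Here $b_n=n$, and $J(\nu)$ is the relative entropy $h(\mu+\nu;\mu)$. It is $+\infty$ unless $\mu+\nu$ is a probability measure absolutely continuous with respect to $\mu$.
- **Case MD.** Here $b_n=\sqrt n\,\lambda(n)$, where $0<\lambda(n)\uparrow\infty$ and $\lambda(n)/\sqrt n\to0$. We set $J(\nu)=\frac12\int(d\nu/d\mu)^2d\mu$ if $\nu\ll\mu$ and $\nu(E)=0$, and $J(\nu)=+\infty$ otherwise.

In both cases $v_n\to\infty$, and $b_n\le n$ for large $n$.

Our starting point is the same as in Wu [15], namely Sanov's theorem and its moderate version for the topology $\tau$ generated by the bounded measurable functions (see [3] and [1, 4]). Only the following part is needed. Call
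$$\Gamma=\{\nu:(\nu(f_1),\dots,\nu(f_d))\in B\}$$
an open (closed) *cylinder* if the $f_i$ are bounded and measurable and $B\subseteq\mathbb R^d$ is open (closed). Then the sets $K_a=[J\le a]$ are $\tau$-compact, and
$$
\begin{aligned}
\liminf_n v_n^{-1}\log\mathbb P(\nu_n\in\Gamma)&\ge-\inf_\Gamma J&&\text{for open cylinders }\Gamma,\\
\limsup_n v_n^{-1}\log\mathbb P(\nu_n\in\Gamma)&\le-\inf_\Gamma J&&\text{for closed cylinders }\Gamma.
\end{aligned}\tag{1.1}
$$

The problem is to make these finite-dimensional estimates uniform over a class $\mathfrak F$ of measurable functions. Let $\ell_\infty(\mathfrak F)$ be the space of bounded functions on $\mathfrak F$, with supremum norm $\|\cdot\|_{\mathfrak F}$. Write $\nu^{\mathfrak F}=(\nu(f))_{f\in\mathfrak F}$ and
$$J_{\mathfrak F}(F)=\inf\{J(\nu):\nu^{\mathfrak F}=F\}.$$
We say that $\nu_n^{\mathfrak F}$ *satisfies the LDP* if the level sets of $J_{\mathfrak F}$ are compact and the bounds (1.1) hold for $\nu_n^{\mathfrak F}$ and $J_{\mathfrak F}$, for all open and all closed subsets of $\ell_\infty(\mathfrak F)$, respectively. Inner probability is used in the lower bound, and outer probability $\mathbb P^*$ in the upper bound.

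Let $d_2$ be the distance of $L^2(\mu)$ and let $\mathfrak F_\eta=\{f-g:f,g\in\mathfrak F,\ d_2(f,g)\le\eta\}$. With independent symmetric signs $(\varepsilon_k)$, independent of the sample, set
$$\overline H(n)=\mathbb E\|S_n\|_{\mathfrak F},\qquad H(n,\eta)=\mathbb E\Big\|\sum_{k=1}^n\varepsilon_kf(X_k)\Big\|_{\mathfrak F_\eta}.$$
As in [15], either $\mathfrak F$ is countable or the processes $S_n$ are separable on $(\mathfrak F,d_2)$. In the second case, expectations of nonmeasurable suprema are read as outer expectations on the product space.

**THEOREM 1 (Wu).** *Suppose that $0\le f\le1$ for all $f\in\mathfrak F$. In each of the cases LD and MD, the following are equivalent:*

(i) *$\nu_n^{\mathfrak F}$ satisfies the LDP;*

(ii) *$(\mathfrak F,d_2)$ is totally bounded and $\lim_{\eta\to0}\limsup_nH(n,\eta)/b_n=0$;*

(iii) *$(\mathfrak F,d_2)$ is totally bounded and $\|\nu_n\|_{\mathfrak F}\to0$ in probability.*

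After translation by $\mu^{\mathfrak F}$, case LD is Theorem 1 of [15]. Case MD is Theorem 2 of [15].

The difficulty is to find an exponential bound for a supremum that improves as the individual variances become small. We get it by replacing the norm with
$$u(x)=\mathbb E\|x+S_{n-1}\|.$$
This function dominates the norm. By exchangeability, one more observation raises it on average by at most $\mathbb E\|S_n\|/n$, *whatever the point $x$*. Being convex, $u$ is therefore almost linear over one step, and the usual proof of Bernstein's inequality goes through.

**REMARKS.**

(i) Wu takes the exponential bound from Talagrand [13], Theorem 3.5. He passes from convergence in probability to convergence in mean by the inequalities of Hoffmann-Jørgensen and Ottaviani. Lemma 1 below does both jobs and is proved from scratch. Apart from the classical facts recalled above, the proof of Theorem 1 quotes only the symmetrization inequality and Pinsker's inequality.

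(ii) Easier proofs of bounds of Talagrand's type have appeared since, and could be inserted in Wu's argument. The entropy method [9, 2, 7] uses the tensorization of entropy and a differential inequality for the Laplace transform. Panchenko [12] uses the convex distance inequality on the discrete cube. None of these tools is needed here.

(iii) The closest earlier work is that of Marchina [10, 11]. He splits each increment of the Doob martingale of the supremum into a linear part and a nonnegative remainder, and controls the remainders by exchangeability, in terms of the numbers $\mathbb E\|S_k\|/k$, $k\le n$. These two ideas reappear in (2.2) and (2.3), and the credit for them is his. Our simplification is to replace the martingale by the single fixed function $u$, so that one inequality is iterated $n$ times. This costs a factor 2 in front of the mean, which does not affect Theorem 1. Smoothing a maximum by a random perturbation is also a familiar device in sequential prediction [6].

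(iv) Unbounded classes are treated in Section 3, which is not used for Theorem 1.

## 2. Proofs of the main results

We begin with the exponential bound.

**LEMMA 1.** *Let $\mathfrak G$ be a countable class of measurable functions with $\mu(g)=0$, $\mu(g^2)\le\sigma^2$ and $|g|\le R$ for all $g\in\mathfrak G$. Put $m=\mathbb E\|S_n\|_{\mathfrak G}$. Then for all $t>0$,*
$$\log\mathbb E\exp\big(t\|S_n\|_{\mathfrak G}\big)\le tm+e^{tR}\Big(tm+\tfrac12nt^2\sigma^2\Big).\tag{2.1}$$

PROOF. By monotone convergence we may take $\mathfrak G$ finite. Let $\|\cdot\|$ be the maximum norm of $\mathbb R^{\mathfrak G}$. We regard $S_k$ as the sum of the i.i.d. centered vectors $\xi_i=(g(X_i))_{g\in\mathfrak G}$, $i\le k$, with $S_0=0$. Let $\xi$ be a further independent copy of $\xi_1$.

The function $u(x)=\mathbb E\|x+S_{n-1}\|$ is convex and 1-Lipschitz. Jensen's inequality gives $\|x\|\le u(x)$ and $u(0)\le\mathbb Eu(\xi)=m$. By exchangeability $\mathbb E(S_{n-1}\mid S_n)=S_n-S_n/n$, so it also gives
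$$u(x)\ge\mathbb E\|x+S_n-S_n/n\|\ge\mathbb Eu(x+\xi)-m/n.\tag{2.2}$$

Fix $x$ and let $\ell$ be a subgradient of $u$ at $x$. Since $\ell(y)\le u(x+y)-u(x)\le\|y\|$ for all $y$, we have $\ell(y)=\sum_gc_gy_g$ with $\sum_g|c_g|\le1$. Hence $Y=\ell(\xi)$ and $D=u(x+\xi)-u(x)$ satisfy
$$-\|\xi\|\le Y\le D\le\|\xi\|,\qquad\mathbb EY=0,\qquad\mathbb EY^2\le\sigma^2,\qquad\mathbb E(D-Y)\le m/n,\tag{2.3}$$
the last by (2.2). As $\|\xi\|\le R$, Taylor's formula yields
$$e^{tD}\le e^{tY}+te^{tR}(D-Y)\le1+tY+e^{tR}\Big(\tfrac12t^2Y^2+t(D-Y)\Big).\tag{2.4}$$
Thus $\mathbb Ee^{tD}\le1+\kappa\le e^\kappa$, where $\kappa=e^{tR}(t^2\sigma^2/2+tm/n)$. In other words,
$$\mathbb Ee^{tu(x+\xi)}\le e^\kappa e^{tu(x)}\qquad\text{for every }x.$$
Using this $n$ times, by independence,
$$\mathbb Ee^{t\|S_n\|}\le\mathbb Ee^{tu(S_n)}\le e^{n\kappa+tu(0)}\le e^{n\kappa+tm}.\qquad\square$$

The next lemma is the usual exponential approximation argument (compare [15] and [5], Section 4.2.2). It applies to any class $\mathfrak F$ such that $\nu^{\mathfrak F}\in\ell_\infty(\mathfrak F)$ whenever $\nu=\nu_n$ or $J(\nu)<\infty$. For a map $\pi$ from $\mathfrak F$ to a *finite* set of bounded measurable functions, define $\nu^\pi\in\ell_\infty(\mathfrak F)$ by $\nu^\pi(f)=\nu(\pi f)$.

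**LEMMA 2.** *Suppose that for all $a,\delta>0$ there is such a map $\pi$ with*
$$\limsup_nv_n^{-1}\log\mathbb P^*\big(\|\nu_n^{\mathfrak F}-\nu_n^\pi\|_{\mathfrak F}>\delta\big)<-a,\tag{2.5}$$
$$\|\nu^{\mathfrak F}-\nu^\pi\|_{\mathfrak F}\le\delta\qquad\text{for all }\nu\in K_a.\tag{2.6}$$
*Then $\nu_n^{\mathfrak F}$ satisfies the LDP.*

PROOF. On $K_a$, the map $\nu\mapsto\nu^{\mathfrak F}$ is a uniform limit of the $\tau$-continuous maps $\nu\mapsto\nu^\pi$. So its image $K_a^{\mathfrak F}$ is compact, and so is $[J_{\mathfrak F}\le a]=\bigcap_{a'>a}K_{a'}^{\mathfrak F}$. Below, $\pi$ is the map attached to $(a,\delta)$, and $p_n$ is the probability in (2.5).

Let $C$ be closed and $0<a<\inf_CJ_{\mathfrak F}$; if the infimum is zero, the upper bound is trivial. By compactness, $\operatorname{dist}(C,K_a^{\mathfrak F})>2\delta$ for some $\delta>0$. By (2.6), the closed cylinder $\Gamma=\{\rho:\operatorname{dist}(\rho^\pi,C)\le\delta\}$ does not meet $K_a$. So (1.1) and (2.5) give
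$$\mathbb P^*(\nu_n^{\mathfrak F}\in C)\le\mathbb P(\nu_n\in\Gamma)+p_n\le e^{-av_n+o(v_n)},$$
which proves the upper bound.

Let $O$ be open, $\nu^{\mathfrak F}\in O$ and $J(\nu)<a<\infty$. Choose $\delta$ so that $O$ contains the ball of radius $3\delta$ around $\nu^{\mathfrak F}$. The open cylinder $\Gamma=\{\rho:\|\rho^\pi-\nu^\pi\|_{\mathfrak F}<\delta\}$ contains $\nu$. So (2.6), (1.1) and (2.5) give
$$\mathbb P_*(\nu_n^{\mathfrak F}\in O)\ge\mathbb P(\nu_n\in\Gamma)-p_n\ge e^{-J(\nu)v_n+o(v_n)},$$
which proves the lower bound. $\square$

We shall also use the symmetrization inequality ([14], Lemma 2.3.6): for a uniformly bounded class $\mathfrak G$,
$$\frac12\,\mathbb E\Big\|\sum_{k=1}^n\varepsilon_k\big(g(X_k)-\mu(g)\big)\Big\|_{\mathfrak G}\le\mathbb E\|S_n\|_{\mathfrak G}\le2\,\mathbb E\Big\|\sum_{k=1}^n\varepsilon_kg(X_k)\Big\|_{\mathfrak G}.\tag{2.7}$$
Lemma 1 will be applied only to suprema indexed by $\mathfrak F$ or by an open subset of $\mathfrak F\times\mathfrak F$. In the separable case these agree almost surely with countable suprema, so the lemma remains available.

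PROOF OF THEOREM 1. (i) $\Rightarrow$ (iii). For $f\in\mathfrak F$ we have $\nu(f)^2\le2J(\nu)$, by Pinsker's inequality in case LD and by Cauchy–Schwarz in case MD. Hence $J_{\mathfrak F}\ge\delta^2/2$ on the closed set $\{\|F\|_{\mathfrak F}\ge\delta\}$, and the upper bound gives the convergence in probability.

For $f\in\mathfrak F$, let $\rho_f$ be the measure with density $f-\mu(f)$ with respect to $\mu$. This density is centered and bounded by 1 in absolute value. So $J(\rho_f)\le\log2$ in case LD and $J(\rho_f)\le1/2$ in case MD. The pairs $(\rho_f^{\mathfrak F},\mu(f))$ therefore lie in the compact set $[J_{\mathfrak F}\le1]\times[0,1]$. Total boundedness follows from
$$d_2(f,g)^2=(\rho_f-\rho_g)(f-g)+\big(\mu(f)-\mu(g)\big)^2\le2\|\rho_f-\rho_g\|_{\mathfrak F}+\big(\mu(f)-\mu(g)\big)^2.$$

(iii) $\Rightarrow$ (ii). Apply Lemma 1 to $\{f-\mu(f):f\in\mathfrak F\}$, with $R=\sigma=1$ and $t=t_n=1/(\overline H(n)+b_n)$. For large $n$, each of $t_n$, $t_n\overline H(n)$ and $nt_n^2$ is at most 1. So the variables $t_n\|S_n\|_{\mathfrak F}$ have bounded exponential moments and are uniformly integrable. They are dominated by $\|\nu_n\|_{\mathfrak F}$, so they tend to 0 in probability, hence in mean. This says that $t_n\overline H(n)\to0$, that is, $\overline H(n)=o(b_n)$. By (2.7),
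$$H(n,\eta)\le2\,\mathbb E\Big\|\sum_{k=1}^n\varepsilon_kf(X_k)\Big\|_{\mathfrak F}\le4\overline H(n)+2\sqrt n=o(b_n).$$

(ii) $\Rightarrow$ (i). Fix $a,\delta>0$ and put $\theta=(a+1)/\delta$. Apply Lemma 1 to
$$\mathfrak G=\{f-g-\mu(f-g):f,g\in\mathfrak F,\ d_2(f,g)<\eta\},$$
with $R=2$, $\sigma=\eta$ and $t=\theta b_n/n$. Here $t\le\theta$ for large $n$, and $m\le2H(n,\eta)$ by (2.7). Markov's inequality gives
$$\limsup_n\frac1{v_n}\log\mathbb P\big(\|\nu_n\|_{\mathfrak G}>\delta\big)\le-\theta\delta+\frac12e^{2\theta}\theta^2\eta^2+2\theta(1+e^{2\theta})\limsup_n\frac{H(n,\eta)}{b_n}.$$
By (ii), we can fix $\eta$ so small that the right side is less than $-a$. Total boundedness provides a map $\pi:\mathfrak F\to\mathfrak F$ with finite range and $d_2(f,\pi f)<\eta$ for all $f$. This map satisfies (2.5).

It satisfies (2.6) as well. Otherwise some open cylinder $\{\rho:|\rho(f-\pi f)|>\delta\}$ would meet $K_a$, and the lower bound in (1.1) would contradict (2.5). Lemma 2 completes the proof. $\square$

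## 3. Extension to unbounded classes

Now let $\mathfrak F\subseteq L^2(\mu)$ be countable, with an everywhere finite envelope $\Phi=\sup_{f\in\mathfrak F}|f|$. In case LD we assume
$$\mu(e^{s\Phi})<\infty\qquad\text{for all }s>0.\tag{3.1}$$
In case MD we assume conditions of the type introduced by Ledoux [8]: there are $A,M>0$ such that, for all $n,k\ge1$ and $r>0$,
$$\lambda(nk)\le A\sqrt k\,\lambda(n),\qquad\limsup_jv_j^{-1}\log\big(j\,\mu(\Phi>rb_j)\big)\le-r^2/M.\tag{3.2}$$

**THEOREM 2.** *Assume (3.1) in case LD and (3.2) in case MD. If $(\mathfrak F,d_2)$ is totally bounded and $\|\nu_n\|_{\mathfrak F}\to0$ in probability, then $\nu_n^{\mathfrak F}$ satisfies the LDP.*

This is the sufficiency part of Theorems 4 and 5 of [15], with the tail condition normalized as in [8]. The proofs in [15] use the comparison theorem for Rademacher processes and a second isoperimetric estimate, taken from [8]. We need only add one term to (2.1). We do not reprove the converse statements.

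**LEMMA 3.** *In Lemma 1, replace the assumption $|g|\le R$ by $|g|\le G$, where $G\in L^1(\mu)$. Let $0<R<\infty$, $R\le T\le\infty$ and $\Omega_T=\{\max_{k\le n}G(X_k)\le T\}$. Then*
$$\log\mathbb E\big(e^{t\|S_n\|_{\mathfrak G}};\Omega_T\big)\le tm+e^{tR}\Big(tm+\tfrac12nt^2\sigma^2\Big)+n\,\mu\big(e^{tG};R<G\le T\big).$$

PROOF. The relations (2.3) are unchanged. The right side of (2.4) is always nonnegative, and it dominates $e^{tD}$ where $G\le R$. Adding $e^{tG}1_{\{R<G\le T\}}$ to it therefore gives a bound for $e^{tD}1_{\{G\le T\}}$. Take expectations and iterate as before, keeping the indicators. $\square$

PROOF OF THEOREM 2. Put $G=2\Phi+2\sup_f\mu(|f|)$. Given $\eta>0$, truncate the members of a finite $\eta/2$-net of $\mathfrak F$ at a high level. This yields a map $\pi$ into a finite set of bounded functions with $d_2(f,\pi f)\le\eta$. The class
$$\mathfrak G_\eta=\{f-\pi f-\mu(f-\pi f):f\in\mathfrak F\}$$
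is dominated by $G$. The following three facts are checked in Sections 3.1 and 3.2.

(a) $x^2\mu(G>x)\to0$ as $x\to\infty$. In particular, $G$ is integrable.

(b) Let $a,\theta>0$ and $t=\theta b_n/n$. There are $R=R_n$ and $T=T_n$, independent of $\eta$ and with $c=tR$ constant, such that $\limsup_nv_n^{-1}\log(n\mu(G>T))<-a$ and, for large $n$,
$$R\le T,\qquad n\,\mu(e^{tG};R<G\le T)\le v_n.$$

(c) For each $a>0$, $\sup_{\nu\in K_a}\|\nu\|_{\mathfrak G_\eta}\to0$ as $\eta\to0$. In particular, $\nu^{\mathfrak F}\in\ell_\infty(\mathfrak F)$ when $J(\nu)<\infty$.

First apply Lemma 3 to $\{f-\mu(f):f\in\mathfrak F\}$, with $R=T=b_n$ and $t=t_n=1/(\overline H(n)+b_n)$. Uniform integrability gives $t_n\mathbb E(\|S_n\|_{\mathfrak F};\Omega_{b_n})\to0$, as in Section 2. A union bound, independence and (a) give
$$\mathbb E\big(\|S_n\|_{\mathfrak F};\Omega_{b_n}^c\big)\le n\mu(G>b_n)\overline H(n)+n\mu(G;G>b_n)=o\big(\overline H(n)+b_n\big).$$
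Hence $\overline H(n)=o(b_n)$. For fixed $\eta$ it follows that $\mathbb E\|S_n\|_{\mathfrak G_\eta}\le\overline H(n)+O(\sqrt n)=o(b_n)$.

Now fix $a,\delta>0$, put $\theta=(a+2)/\delta$, and apply Lemma 3 to $\mathfrak G_\eta$ with the parameters of (b). We get
$$\mathbb P\big(\|\nu_n\|_{\mathfrak G_\eta}>\delta\big)\le n\mu(G>T)+\exp\Big(v_n\big[-\theta\delta+\tfrac12e^c\theta^2\eta^2+1+o(1)\big]\Big).$$
For small $\eta$ this gives (2.5), and (c) gives (2.6). So Lemma 2 applies, and only (a), (b) and (c) remain.

### 3.1. Large deviations

By (3.1), $G$ has all exponential moments. This gives (a), and also (b) with $T=\infty$ and $R$ a large constant. For $\nu\in K_a$, $g\in\mathfrak G_\eta$ and $s>0$, the variational inequality for relative entropy gives
$$s|\nu(g)|\le(\mu+\nu)(s|g|)\le a+\log\mu(e^{s|g|})\le a+s\mu(|g|e^{sG})\le a+s\eta\,\mu(e^{2sG})^{1/2}.$$
Divide by $s$, let $\eta\to0$ and then let $s\to\infty$. This proves (c).

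### 3.2. Moderate deviations

By Cauchy–Schwarz, $\|\nu\|_{\mathfrak G_\eta}\le\sqrt{2a}\,\eta$ on $K_a$, which is (c).

Choose $r$ so large that $\beta:=r^2/(10M)>a+4A^2\theta r$, and put $R=1/t$ and $T=rb_n$. Then $R\to\infty$, and $R\le T$ for large $n$. For large $j$, $G>rb_j$ implies $\Phi>rb_j/3$, so that $j\mu(G>rb_j)\le e^{-\beta v_j}$ by (3.2). This gives the required bound on $n\mu(G>T)$.

The first condition in (3.2) and the monotonicity of $\lambda$ imply $b_{j+1}\le2Ab_j$ and $b_n/n\le2Ab_j/j$ for $j\le n$. So if $rb_j<x\le rb_{j+1}$, with $j$ large and $j\le n$, then $tx\le4A^2\theta rv_j$ and
$$x^2e^{tx}\mu(G>x)\le4A^2r^2v_je^{-av_j}.$$
The right side tends to 0 as $j\to\infty$. This proves (a), and shows that $\gamma_n:=\sup_{R\le x\le T}x^2e^{tx}\mu(G>x)\to0$. Finally,
$$\mu(e^{tG};R<G\le T)\le e^{tR}\mu(G>R)+\int_R^Tte^{tx}\mu(G>x)\,dx\le\gamma_n\Big(\frac1{R^2}+\frac tR\Big)=\frac{2\gamma_n\theta^2v_n}{n},$$
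which completes (b). $\square$

## Concluding remarks

(i) Lemma 1 also contains a deviation inequality of Talagrand's type, with a Poisson tail. Take $R=1$ and $V=m+n\sigma^2/2>0$. Since $e^t-1\le te^t$, (2.1) gives $\log\mathbb Ee^{t(\|S_n\|_{\mathfrak G}-2m)}\le t^2e^tV$. For $x>0$ and $t=\frac12\log(1+x/V)$, we have $te^t\le(e^{2t}-1)/2=x/(2V)$. Therefore
$$\mathbb P\big(\|S_n\|_{\mathfrak G}\ge2m+x\big)\le\exp\Big(-\frac x4\log\Big(1+\frac xV\Big)\Big).$$

(ii) Step (2.2) uses the fact that the observations are identically distributed, and the resulting bound concerns only deviations above $2m$. It does not recover the concentration around the mean proved in [2, 7], which Theorems 1 and 2 do not require.
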